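# Sound the Waters: The Minimax Price of Direct Alignment in Labels and Generations

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct alignment methods such as DPO, χPO and POWER evaluate the model only on the responses in a preference dataset. We ask whether any such method can prevent reward hacking at the standard statistical rate when the model class is arbitrary and the data come from an unknown source. None can. With $N$ labels, $K$ models, temperature $\beta$ and coverage $C$ of the optimal policy, the minimax regret of direct methods is of order $\min\{1,\beta^{-1}\sqrt{C\log K/N}\}$, as long as $N$ is not exponential in $1/\beta$. At the temperature prescribed for POWER, this is a constant. Token-level logits, new link functions and ensembles of $\sqrt K$ models each fail to remove the barrier, but unlabeled generations remove it. We determine the minimax regret jointly in the number of labels and the number of generations, up to a squared logarithm, and give algorithms that attain it. For accuracy $\varepsilon\le\beta$, generations reduce the number of labels from order $C\log K/(\beta\varepsilon)^2$ to order $C\log K/(\beta\varepsilon)$. Between these extremes, the number of generations required has an abrupt transition.

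## 1 Introduction

Preference data cover a small part of what a language model can say. A model trained on them may therefore move probability onto responses that were never checked and are in fact poor. This is the statistical form of *reward hacking*. Since DPO (Rafailov et al., 2023), much work has sought a loss that prevents it while remaining *direct*, meaning that training never samples from the model.

Rashidinejad and Tian (2024) study this problem in the practical setting where the data were not produced by the initial model. They distinguish a failure to match a well-covered policy (Type I Reward Hacking) from damage to the initial model (Type II), and show that several popular losses suffer from both. Their remedy, POWER, is a direct loss.

Each existing guarantee of the standard order $\sqrt{C\log K/N}$ for a direct method has a restriction. POWER and DPO+SFT (Liu et al., 2024) need a convexity condition on the reward class. χPO (Huang et al., 2024) needs data drawn from the initial model. PEPO (Barla et al., 2026) handles an unknown data source, and is analyzed for tabular problems. It has remained open whether a better loss could remove all three restrictions. A related puzzle is why on-policy sampling helps in practice even when it brings no new labels (Tang et al., 2024; Song et al., 2024).

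We settle the first question and give a quantitative answer to the second, in a model that counts both labels and generations.

**Every direct method suffers from reward hacking.** We prove a lower bound for all losses, optimizers and label-update rules at once (Theorem 1). It exceeds the standard rate by a factor $1/\beta$, even though the optimal policy lies in the class and is covered by the data. A direct filter attains the bound up to a constant (Proposition 1).

**The usual remedies do not help.** The bound persists for methods that read all next-token distributions along the data. It also persists for methods that change the link between rewards and policies and aggregate a large ensemble (Theorem 2).

**Unlabeled generations remove the barrier.** We give two algorithms (Theorems 3 and 4). The second rests on the fact that a mixture fitted to the dataset responses covers the optimal policy, however badly the class describes the data source.

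**The full trade-off.** With $d=\log K$ and $a=\sqrt{Cd/(\beta^2N)}$, the minimax regret with $m$ generations is, up to logarithms,

$$\min\left\{1,\ \beta\min\{a,a^2\}+\min\left\{\sqrt{\frac{Cd}{m}},\ a^2+a\sqrt{\frac{d}{d+m}}\right\}\right\}.$$

This is our main result (Theorem 5). The lower bound allows fully adaptive generation, and the upper bound uses a single round.

## 2 Background and Problem Formulation

### 2.1 Learning from Human Preference

**Data.** Prompts and responses come from finite sets of arbitrary size. The dataset has $N$ independent samples. In each, $x\sim\rho$, and $y^0,y^1$ are drawn independently from an *unknown* data policy $\mu(\cdot|x)$. Response $y^1$ is preferred with probability $\sigma(r^\star(x,y^1)-r^\star(x,y^0))$, where $\sigma$ is the sigmoid. We write $y^+$ and $y^-$ for the chosen and rejected responses. Expectations $\mathbb E_\pi$ and KL divergences include the average over $x\sim\rho$.

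**Performance metric.** Fix an initial model $\pi_{\rm ref}$ with full support and a temperature $\beta\in(0,1]$. Let $J(\pi)=\mathbb E_\pi r^\star$ and $J_\beta(\pi)=J(\pi)-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})$. The maximizer of $J_\beta$ is $\pi^\star\propto\pi_{\rm ref}e^{r^\star/\beta}$, and the regret is

$$\mathrm{Reg}(\hat\pi)=J_\beta(\pi^\star)-J_\beta(\hat\pi)=\beta\,\mathrm{KL}(\hat\pi\|\pi^\star).$$

Every policy $\pi$ satisfies $J(\pi)-J(\hat\pi)\le\mathrm{Reg}(\hat\pi)+\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})$. Small regret thus controls Type I Reward Hacking and, with $\pi=\pi_{\rm ref}$, Type II.

**Model class.** Let $\Pi=\{\pi_1,\dots,\pi_K\}$ with $K\ge3$. The implicit reward of $\pi$ is $r_\pi=\beta\log(\pi/\pi_{\rm ref})$.

**Assumption 1.** (i) $|r_\pi|\le1$ for all $\pi\in\Pi$. (ii) $\pi^\star\in\Pi$. (iii) $\pi^\star\le C\mu$ pointwise.

An *instance* is a problem satisfying Assumption 1. Adding a function of the prompt to $r^\star$ changes neither the labels nor the differences of $J$, so we may take $r^\star=r_{\pi^\star}$.

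### 2.2 Direct Methods and Generations

The *score* of $(x,y)$ is the vector $(\pi_j(y|x))_{j\le K}$.

**Definition 1.** An *$(N,m)$-method* knows $\beta,C,K,\rho$ and $\pi_{\rm ref}$. It receives the dataset and the scores of its $2N$ responses. It then makes $m$ adaptive queries, called *generations*. In each, it chooses a prompt and either names a response or samples one from a model $\pi_j$ of its choice. It sees the response and its score, but no label. Finally, it returns a member of $\Pi\cup\{\pi_{\rm ref}\}$. Randomization and computation are unrestricted. The method is *direct* if $m=0$.

A direct method knows the likelihood of every dataset response under every model, so it can minimize any loss built from these numbers. DPO, IPO, SimPO, χPO, DPO+SFT, POWER and POWER with dynamic labels are all direct.

Let $\mathfrak M(N,m)$ be the infimum over methods of the supremum over instances of $\mathbb E\,\mathrm{Reg}(\hat\pi)$. We write $\lesssim$ for inequality up to an absolute constant, and set

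$$d=\log K,\qquad a=\sqrt{\frac{Cd}{\beta^2N}},\qquad u=\sqrt{\frac d{d+m}},\qquad \Lambda=\log\big(CN(m+1)\big).$$

The lower bounds assume, for a small absolute constant $c_0$, that

$$C\ge4,\qquad \beta\le c_0/\Lambda,\qquad d\ge\Lambda/c_0. \tag{1}$$

The third condition says that the class is too large to try its members one by one. The second says that the sample sizes are not exponential in $1/\beta$. Beyond that scale coverage is no longer partial, because every $\pi\in\Pi$ satisfies $\pi\le Ce^{2/\beta}\mu$.

## 3 Reward Hacking in Every Direct Method

### 3.1 A Barrier for All Losses

**Theorem 1 (Reward Hacking in Direct Methods).** Assume (1) with $m=0$. For every direct method there is an instance, with one prompt and uniform $\pi_{\rm ref}$, on which with probability at least $1/2$,

$$\mathrm{Reg}(\hat\pi)\gtrsim\min\{1,a\}\qquad\text{and}\qquad J(\pi^\star)-J(\hat\pi)\gtrsim\min\{1,a\}.$$

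The proof is in Appendix B.2. On the responses that $\pi^\star$ produces, the labels determine rewards to accuracy $\beta a$, and hence log-likelihoods only to accuracy $a$. A wrong model can withhold probability $a$ from these responses and spend it on bad ones. Summing its probability over the good responses would expose the deficit, but estimating that sum from the dataset requires knowing $\mu$. We choose $\mu$ so that all models have the same likelihood statistics on the data.

**Remark 1 (Comparison with previous results).** The failure results of Rashidinejad and Tian (2024), Huang et al. (2024) and Song et al. (2024) concern particular losses. Song et al. conjectured that other offline contrastive methods behave similarly. Theorem 1 proves a quantitative version for all direct methods.

It also bears on POWER. Take single-token responses, $C=4$, $K$ polynomial in $N$, and POWER's temperature $\beta=N^{-1/2}$. The hard instance then has polynomially many responses. Theorem 1 of Rashidinejad and Tian gives suboptimality $\tilde O(N^{-1/2})$ for their maximin policy. But $a\ge1$, so every direct method has constant suboptimality. The convex-like assumption that turns the maximin problem into a direct loss therefore cannot be dropped, whichever loss is used.

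### 3.2 Token-Level Losses, Other Links and Ensembles

**Theorem 2 (Stronger Direct Methods).** Assume (1) with $m=0$.

(I) Let a direct method also see the next-token distribution of every model at every prefix of every dataset response. Put $\varepsilon=\min\{1,a\}/64$. There is an instance with two-token responses in which $J(\pi^\star)\ge J(\pi_{\rm ref})+\varepsilon$, and yet, with probability at least $1/2$, either $\hat\pi=\pi_{\rm ref}$ or $J(\hat\pi)\le J(\pi_{\rm ref})-\varepsilon$.

(II) Let $\pi_j\propto\pi_{\rm ref}e^{r_j/\beta}$ for rewards $r_j$ with values in $[0,1]$. Let a method see all $r_j$ on the dataset responses, select at most $\sqrt K$ of them, receive those in full, and return an *arbitrary* policy. There is an instance on which $\mathbb E\,\mathrm{Reg}(\hat\pi)\gtrsim\min\{1,a\}$. In it, $\pi_{\rm ref}$ is uniform and all $r_j(x,\cdot)$ are rearrangements of one vector, which may be disclosed to the method.

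The proofs are in Appendices B.3 and B.4. Part (I) says that a method must either give up an available improvement or commit Type II Reward Hacking.

Part (II) covers changes of link function. Consider any rule that converts a reward into a policy and treats responses symmetrically, such as $f$-divergence regularization at any temperature. In this instance, the probability it assigns to $y$ is a known function of $r_j(x,y)$. The method can therefore simulate direct training under any such rule. Part (II) also covers pessimistic ensembles, so PEPO's tabular guarantee has no counterpart with complexity $\log K$.

## 4 Against Reward Hacking: Filtering and Unlabeled Generations

The results of this section need only Assumption 1. They are proved in Appendix C.

### 4.1 An Optimal Direct Filter

Let $L(\pi)=-\frac1N\sum_n\log\sigma\big(r_\pi(x_n,y_n^+)-r_\pi(x_n,y_n^-)\big)$ be the DPO loss. For a large absolute constant $c_1$, define

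$$\mathcal V_0=\Big\{\pi\in\Pi:\ L(\pi)\le\min_{\Pi}L+\frac{4d}N\Big\},$$

$$\mathcal V=\Big\{\pi\in\mathcal V_0:\ \max_{\pi'\in\mathcal V_0}\frac1N\sum_n(r_{\pi'}-r_\pi)_+^2(x_n,y_n^0)\le\frac{c_1Cd}N\Big\}.$$

The second step discards a model if a plausible rival gives the data substantially higher likelihood. If $\mathcal V$ is empty, our algorithms return $\pi_{\rm ref}$. Write $g_\pi=\log(\pi/\pi^\star)$.

**Proposition 1 (Filter).** With probability $1-O(1/K)$, we have $\pi^\star\in\mathcal V$, and every $\pi\in\mathcal V$ satisfies

$$\mathbb E_{\pi^\star}g_\pi^2\lesssim a^2\qquad\text{and}\qquad\mathrm{Reg}(\pi)\lesssim a.$$

Returning any member of $\mathcal V$ thus matches Theorem 1.

### 4.2 Generating from One Model

When $a$ is small, any surviving model can stand in for $\pi^\star$. Fix $\tilde\pi\in\mathcal V$ and draw $m$ independent pairs $x\sim\rho$, $y\sim\tilde\pi(\cdot|x)$. Split them into $k=2\lceil8d\rceil+1$ blocks of size $\lfloor m/k\rfloor$. Let $T(\pi,\pi')$ be the median of the block averages of

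$$X_{\pi,\pi'}=\frac{\min\{\tilde\pi,\pi,\pi'\}}{\tilde\pi}\,\log\frac{\pi'}{\pi}.$$

Return $\hat\pi\in\arg\min_{\pi\in\mathcal V}\max_{\pi'\in\mathcal V}T(\pi,\pi')$. If $m<k$, return $\tilde\pi$.

**Theorem 3.** With probability $1-O(1/K)$, $\ \mathrm{Reg}(\hat\pi)\lesssim a^2+au$.

### 4.3 Generating from a Mixture

When $a$ is large, the surviving models may be nearly disjoint, and we need a sampler that covers the unknown $\pi^\star$. The mixture $\bar\pi$ of members of $\Pi$ that maximizes $\mathbb E_\mu\log\bar\pi$ satisfies the first-order condition $\mathbb E_\mu[\pi/\bar\pi]\le1$ for every $\pi\in\Pi$. Hence

$$\mathbb E_{\pi^\star}[\pi^\star/\bar\pi]\le C\,\mathbb E_\mu[\pi^\star/\bar\pi]\le C.$$

This holds even if no mixture resembles $\mu$. The algorithm uses a finite-sample version. Let $m\ge1$ and $\gamma=\sqrt{d/(Cm)}$.

1. **Fit.** Start from uniform weights $\omega_1$ on $\Pi$. For $n=1,\dots,N$, let $\bar\pi_n=\sum_\pi\omega_n(\pi)\pi$ and
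$$\omega_{n+1}(\pi)=\frac{\omega_n(\pi)}{1+\gamma}\left(1+\gamma\frac{\pi(y_n^0|x_n)}{\bar\pi_n(y_n^0|x_n)}\right).$$
Set $\bar\pi=\frac1N\sum_n\bar\pi_n$.
2. **Generate.** Draw $m$ independent pairs $x\sim\rho$, $y\sim\bar\pi(\cdot|x)$.
3. **Select.** Let $\varphi(t)=t_+(1-e^{-t_+})$ and $F_{\pi,\pi'}=1-\frac\beta2\varphi(\log\frac\pi{\pi'})\in[0,1]$. Summing over the generations, put
$$\hat V(\pi,\pi')=\frac1{\gamma m}\sum\log\Big(1+\gamma\frac\pi{\bar\pi}F_{\pi,\pi'}\Big).$$
Return $\hat\pi\in\arg\max_{\pi\in\mathcal V}\min_{\pi'\in\mathcal V}\hat V(\pi,\pi')$.

**Theorem 4.** With probability $1-O(1/K)$, $\ \mathrm{Reg}(\hat\pi)\lesssim\beta\min\{a,a^2\}+\sqrt{Cd/m}$.

**Remark 2 (Role of the data policy).** If $\mu$ is known, Step 3 can be run on the dataset responses with $\bar\pi=\mu$ and $m=N$. The same proof gives regret $\lesssim\sqrt{Cd/N}$ without generating. The barrier of Section 3 is thus caused by the unknown data source.

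## 5 The Trade-off between Labels and Generations

The better of these two algorithms is optimal for every budget.

**Theorem 5 (Minimax Regret).** Assume (1), and let

$$\Psi=\min\Big\{1,\ \beta\min\{a,a^2\}+\min\big\{\sqrt{Cd/m},\ a^2+au\big\}\Big\},$$

where $\sqrt{Cd/0}=\infty$. Then

$$\Lambda^{-2}\,\Psi\ \lesssim\ \mathfrak M(N,m)\ \lesssim\ \Psi.$$

For $m=0$ the logarithm is not needed, and $\mathfrak M(N,0)\asymp\min\{1,a\}$.

The lower bound is proved in Appendix B.2 and the upper bound in Appendix C.4. Solving $\Psi\le\varepsilon$ for small $\varepsilon$ gives the following requirements, up to logarithmic factors.

| Labels $N$ | Generations necessary and sufficient |
|---|---|
| below $\dfrac{Cd}{\varepsilon\max\{\beta,\varepsilon\}}$ | no number suffices |
| from there to $\dfrac{Cd}{\beta^2\varepsilon}$ | $\dfrac{Cd}{\varepsilon^2}$ |
| from there to $\dfrac{Cd}{\beta^2\varepsilon^2}$ | $\dfrac{Cd^2}{\beta^2\varepsilon^2N}$ |
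| above $\dfrac{Cd}{\beta^2\varepsilon^2}$ | $0$ |

**Direct methods pay the square.** For $\varepsilon\le\beta$, forbidding generation raises the required $N/(Cd)$ from $1/(\beta\varepsilon)$ to its square. For $\beta\asymp\varepsilon$, the gap is $\varepsilon^{-2}$ against $\varepsilon^{-4}$.

**An abrupt transition.** Throughout the second row, extra labels save no generations. Near $N=Cd/(\beta^2\varepsilon)$, the requirement falls from $Cd/\varepsilon^2$ to $d/\varepsilon$. This is where one surviving model becomes an adequate sampler.

**Low temperature.** If $\beta\le\sqrt{Cd/N}$, then $\Psi\asymp\min\{1,\sqrt{Cd/\min\{N,m\}}\}$. About one generation per label is then necessary and sufficient for the standard rate.

## 6 Discussion

With a general model class and an unknown data source, the design of the loss cannot close the gap between direct and on-policy alignment. A direct method lacks information about where its models put their probability. Unlabeled samples supply that information at the price given by Theorem 5.

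The results are worst-case and treat the class as a black box, so structure such as convexity can evade them. Our algorithms are efficient in labels and generations, but they search over $\Pi$ and we have not tested them empirically. We hold the reward range fixed. Removing the factor $\Lambda^2$ remains open, as does the trade-off for ensemble outputs when $m>0$.

## Appendix A. Related Work

**Offline and on-policy alignment.** Song et al. (2024) observe that a small in-distribution error lets DPO move probability off the data, and they use unlabeled samples to control this. Our hard instances build on that mechanism and hide it from every direct method. Kim et al. (2026) and Foster et al. (2025) study on-policy learning with fresh labels, whereas our generations are never labeled. Eisenstein et al. (2023) find empirically that ensemble members share errors, as they do in Theorem 2(II).

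**Regularized offline learning.** Rates of order $1/(\beta N)$ are known when access to the class is unrestricted (Zhao et al., 2025; Ji et al., 2026; Barla et al., 2026). The term $\beta\min\{a,a^2\}$ has this familiar form. The new content of Theorem 5 is the remaining term. Uehara et al. (2023) and Liu, Snyder and Wei (2026) analyze regularized offline RL under partial coverage, and our filter is related to the value-based pessimism they study. Hiding a partition in a large space is a lower-bound technique of Foster et al. (2022), also used by Liu, Snyder and Wei.

**Tools.** The first-order condition in Section 4.3 is the classical property of the reverse information projection (Li, 1999), and the update in Step 1 is Soft-Bayes (Orseau et al., 2017). Chen et al. (2025) study when a fitted model covers the data policy. We need only that it cover $\pi^\star$. Step 3 uses logarithmic smoothing (Sakhi et al., 2024), a relative of implicit exploration (Neu, 2015). Section 4.2 is a median-of-means tournament (Lugosi and Mendelson, 2020).

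## Appendix B. Proofs for Reward Hacking

Throughout, (1) holds and $\kappa=e^{-1/(2\beta)}\le e^{-\Lambda/(2c_0)}$. Replacing $C$ by $\lfloor C\rfloor$ changes only constants, so we take $C$ to be an integer. We write $\mathrm{kl}$ for the divergence between Bernoulli laws. Since $\sigma'\le1/4$,

$$\mathrm{kl}(\sigma(v),\sigma(v'))\le(v-v')^2/8. \tag{2}$$

### B.1 Random Instances

There are $K$ hypotheses, and $\pi^\star=\pi_i$ under hypothesis $i$. Each response has a *type* $(s,\xi_1,\dots,\xi_K)$ from a finite set, consisting of a base label $s$ and one mark per model. The type law $\nu_i$ has rational probabilities, and the marks are independent given $s$.

The initial model is uniform on $n$ responses. We set $\pi_j=w_j\pi_{\rm ref}$, where $w_j$ is a function of $(s,\xi_j)$ that does not depend on $i$ and has mean one under $\nu_i$. The density $\mu/\pi_{\rm ref}$ is a function of $(s,\xi_i)$. We describe $\mu$ by its law on types.

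To build the instance, let $n$ be a large multiple of the denominators. Assign base labels uniformly at random with exactly the prescribed frequencies. Then, independently for each $j$, assign the marks $\xi_j$ uniformly at random with exactly the prescribed frequencies within each base label. All policies are then exactly normalized. We reveal to the method the type of every response it sees, which determines the score.

In the *ideal experiment*, each sampled response has a uniformly random unused name. Each sampled or newly named response has a fresh type, drawn from $\mu$ for dataset responses, from $w_j\nu_i$ for samples of $\pi_j$, and from $\nu_i$ for named responses.

**Lemma 1.** As $n\to\infty$, the total variation distance between the real and ideal transcripts tends to zero, uniformly over methods. The values $J(\pi_j)$ and $\mathrm{Reg}(\pi_j)$ converge in probability to their values computed under $\nu_i$.

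*Proof.* The probability of sampling a response depends only on its own type. Given the transcript, the unrevealed labels and marks are therefore still uniformly arranged, with the remaining frequencies. At most $t=2N+m$ responses are revealed. Each frequency thus changes by $O(t/n)$, and a sample repeats a revealed response with probability $O(t/n)$. Coupling step by step gives total error $O(Kt^2/n)$. The constant is polynomial in the largest density and the inverse probabilities of the base labels.

The two values are linear in the joint frequencies of $(s,\xi_i,\xi_j)$. These have the prescribed means and variance $O(1/n)$, since the counts are hypergeometric. ∎

It suffices to analyze the ideal experiment with $i$ uniform. Averaging then yields one fixed hard instance for the given method.

**Lemma 2 (Fano's inequality for lists).** Let $P_0,\dots,P_K$ be laws of a transcript that determines a set $S\subseteq[K]$ with $|S|\le\sqrt K$. If $d\ge17$ and $\mathrm{KL}(P_i\|P_0)\le d/8$ for all $i\ge1$, then $\frac1K\sum_iP_i(i\in S)\le1/3$.

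*Proof.* Let $z$ be this average, and let $z_0=\frac1K\sum_iP_0(i\in S)\le K^{-1/2}$. Data processing and convexity give $d/8\ge\mathrm{kl}(z,z_0)\ge zd/2-\log2$. ∎

### B.2 Proof of Theorem 1 and the Lower Bound in Theorem 5

**The instance.** Take rational $\alpha\in(0,1/2]$ and put $p=2\alpha/C\le1/4$. Take rational $q\in[p,1/2]$ and real $b\in[1,1/\kappa]$. Define

$$h=\frac1{8(m+1)},\qquad Z_t=1+t(b-1),\qquad \ell=\alpha\Big(1-\frac{Z_p}{Z_q}\Big)=\frac{\alpha(q-p)(b-1)}{Z_q}.$$

The base label is one of three blocks, and the marks are bits.

| Block | Mass under $\nu_i$ | $\xi_i$ | $\xi_j$, $j\ne i$ | $\frac{1+\kappa}2w_j$, for all $j$ |
|---|---|---|---|---|
| 0 | $(1-\alpha)/2$ | $0$ | $0$ | $1$ |
| 1 | $\alpha/2$ | $\mathrm{Ber}(q)$ | $\mathrm{Ber}(p)$ | $b^{\xi_j}/Z_q$ |
| 2 | $1/2$ | $0$ | $\mathrm{Ber}(h)$ | $\kappa+\ell\xi_j/h$ |

The block masses are $(1-\alpha,\alpha,\kappa)/(1+\kappa)$ under $\pi_i$, and $(1-\alpha,\alpha-\ell,\kappa+\ell)/(1+\kappa)$ under $\pi_j$ for $j\ne i$. All models are therefore normalized. Also $\kappa\le w_j\le4/\kappa\le\kappa^{-2}$, so $|r_{\pi_j}|\le1$.

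The data policy gives the blocks masses $(\frac12-\kappa,\frac12,\kappa)$. In block 1, *all* bits are independent $\mathrm{Ber}(p)$, including bit $i$. In block 2, the bits follow $\nu_i$. The ratio $\pi_i/\mu$ is at most $4$ on block 0, at most $2\alpha/p=C$ on block 1, and at most $1$ on block 2. Assumption 1 holds.

**The cost of a wrong output.** Let $E$ be block 2, so $\pi_i(E)\le\kappa$. The variational formula for KL gives $\mathrm{KL}(\pi\|\pi_i)\ge\lambda\pi(E)-e^\lambda\pi_i(E)$. With $\lambda=1/(4\beta)$,

$$\mathrm{Reg}(\pi_j)\ge\ell/8-\sqrt\kappa\quad(j\ne i),\qquad \mathrm{Reg}(\pi_{\rm ref})\ge1/8-\sqrt\kappa. \tag{3}$$

Up to an additive constant, the true reward is $0$ on block 0, $\beta\log(b^{\xi_i}/Z_q)$ on block 1, and $-1/2$ on block 2. Its conditional mean on block 1 is nonnegative under $\pi_i$, being $\beta$ times a KL divergence. It is nonpositive under $\pi_j$ and $\pi_{\rm ref}$, by Jensen's inequality and $Z_p\le Z_q$. Hence

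$$J(\pi_i)-J(\pi_j)\ge\ell/4,\qquad J(\pi_i)-J(\pi_{\rm ref})\ge1/8. \tag{4}$$

**The information available.** Let $S$ contain the indices of the models sampled from and of the model returned. Then $|S|\le m+1\le\sqrt K$.

In the null experiment $P_0$, all bits are $\mathrm{Ber}(p)$ in block 1 and $\mathrm{Ber}(h)$ in block 2, under both the type law and the data policy. Block masses are unchanged, and every $w_j$ still has mean one. The labels follow the reward obtained from $\beta\log w_j$ by setting the bit to zero.

Let $P_i$ be the ideal experiment under hypothesis $i$, except that requests to sample from $\pi_i$ are answered as under $P_0$. This change does not affect the probability that $i\in S$.

We bound $\mathrm{KL}(P_i\|P_0)$ by the chain rule.

- The type of a dataset response contributes $\kappa\,\mathrm{kl}(0,h)\le\kappa$.
- The logits of a label differ with probability at most $p$, and then by $\beta\log b$. By (2), a label contributes at most $p\beta^2\log^2b/8$.
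- For a named response or a sample from $\pi_j$ with $j\ne i$, the block has the same law in both experiments, and block 1 has probability at most $\alpha$. Given the block, the bits are independent and only bit $i$ changes law. The contribution is at most $\alpha\,\mathrm{kl}(q,p)+2h$.

Since $2N\kappa+2mh\le1\le d/32$, the total is at most

$$\frac d{32}+\frac{d\,\alpha\log^2b}{4a^2}+m\alpha\,\mathrm{kl}(q,p).$$

By Lemma 2, the output is wrong with probability at least $2/3$ whenever

$$\alpha\log^2b\le a^2/8\qquad\text{and}\qquad m\alpha\,\mathrm{kl}(q,p)\le d/16. \tag{5}$$

We make three choices that satisfy (5). Write $\lfloor z\rfloor_2$ for the largest integer power of two not exceeding $z$.

**Choice A.** Let $\alpha=\lfloor\min\{\frac12,\frac d{16m\Lambda}\}\rfloor_2$, which is $1/2$ when $m=0$. Let $q=1/2$ and $b=1+\min\{1,a/\sqrt{8\alpha}\}$. For $m\ge1$, (1) gives $\alpha\ge1/(2m)$, so $\mathrm{kl}(\frac12,p)\le\frac12\log\frac1{2p}\le\Lambda$. Thus (5) holds, and

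$$\ell\ge\alpha(b-1)/6\gtrsim\min\{\alpha,a\sqrt\alpha\}\gtrsim\Lambda^{-1}\min\{u^2,au\}.$$

When $m=0$, the middle expression is of order $\min\{1,a\}$.

**Choice B.** Let $\alpha=\lfloor\min\{\frac12,\frac{a^2}{8\Lambda^2}\}\rfloor_2$. By (1), $\alpha\ge1/(2N)$, so $\log(1/p)\le\Lambda$. Let $b=1/p$ and $q=p(1+\theta)$, where $\theta=\lfloor\min\{1,\sqrt{Cd/m}/(7\alpha)\}\rfloor_2$. Then $\mathrm{kl}(q,p)\le\frac{(q-p)^2}{p(1-p)}\le\frac43p\theta^2$, and so $m\alpha\,\mathrm{kl}(q,p)\le\frac{8m\alpha^2\theta^2}{3C}\le d/16$. Thus (5) holds. Since $Z_q\le3$,

$$\ell\ge\alpha\theta/4\gtrsim\Lambda^{-2}\min\{1,a^2,\sqrt{Cd/m}\}.$$

In Choices A and B we have $\ell\gtrsim e^{-\Lambda}$, so the term $\sqrt\kappa$ in (3) is negligible for small $c_0$. Every wrong output therefore has regret $\gtrsim\ell$.

**Choice C.** Keep $\alpha$ from Choice B. Let $q=p$, so that $\ell=0$, and let $\log b=\min\{a/\sqrt{8\alpha},\,1/(2\beta)\}$. Then (5) holds. Also $\log b\ge\Lambda$, which gives $pb\ge1$ and $pb/Z_p\ge1/2$. For $j\ne i$,

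$$\mathrm{Reg}(\pi_j)=\frac{\beta\alpha\log b}{1+\kappa}\Big(\frac{pb}{Z_p}-p\Big)\ge\frac{\beta\alpha\log b}8\gtrsim\Lambda^{-2}\min\{1,\beta a,\beta a^2\}.$$

**Conclusion.** Choice A with $m=0$, together with (3), (4) and Lemma 1, proves Theorem 1. Its densities and block masses are of constant order or smaller, and the block masses under $\nu_i$ are at least $1/4$. So $n$ polynomial in $K,C,N$ suffices, as used in Remark 1.

For Theorem 5, note that

$$\Psi\le\min\{1,\beta a,\beta a^2\}+\min\{1,\sqrt{Cd/m},a^2\}+\min\{1,\sqrt{Cd/m},au\}.$$

Choices C and B account for the first two terms. If $a\ge u$, the third is at most the second. If $a<u$, Choice A accounts for it. ∎

### B.3 Proof of Theorem 2(I)

Let $\delta=\min\{1,a\}/16$ and $p=2/C\le1/2$. Take a rational $\omega$ with $0<\omega\le\min\{\kappa,\delta/100\}$.

A response is $(z,e)\in[n]\times\{0,1\}$. Every model, including $\pi_{\rm ref}$, draws $z$ uniformly. We assign bits to the first tokens $z$ as in Appendix B.1, with $\xi_i\sim\mathrm{Ber}(1-\omega)$ and all other bits $\mathrm{Ber}(p)$. For the second token, set

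$$\pi_{\rm ref}(e=1|z)=\delta,\qquad \pi_j(e=1|z)=\begin{cases}\kappa\delta,&\xi_j=1,\\4\delta,&\xi_j=0.\end{cases}$$

All implicit rewards lie in $[-1,1]$. The type of $z$ determines every next-token distribution along $(z,e)$.

Let $\mu'$ draw all bits from $\mathrm{Ber}(p)$ and set $e=0$. Put $\mu=(1-\kappa)\mu'+\kappa\,\pi_i(\cdot\mid e=1)$. On $e=0$ we have $\pi_i/\mu\le1/((1-\kappa)p)\le C$. On $e=1$ the ratio is $\pi_i(e=1)/\kappa\le5\delta\le1$. Assumption 1 holds.

Replacing $\mu$ by $\mu'$ changes the law of the data by at most $2N\kappa\le1/10$ in total variation. Under $\mu'$, the law of the types does not depend on $i$. The two rewards in a pair differ with probability at most $2p$, and then by $\beta\log\frac{1-\kappa\delta}{1-4\delta}\le8\beta\delta$. By (2), the divergence from the experiment with fair-coin labels is at most $16Np\beta^2\delta^2=32d\delta^2/a^2\le d/8$. By Lemma 2, the output differs from $\pi_i$ with probability at least $2/3-1/10$.

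On first tokens with $\xi_i=1$, choosing $e=1$ lowers the reward by a fixed amount that is at least $1/2$. It has average probability $\kappa\delta$ under $\pi_i$, $\delta$ under $\pi_{\rm ref}$, and at least $4(1-p)\delta\ge2\delta$ under $\pi_j$ for $j\ne i$. The other first tokens change differences of $J$ by at most $2\omega$. Hence $J(\pi_i)-J(\pi_{\rm ref})\ge\delta/3$ and $J(\pi_{\rm ref})-J(\pi_j)\ge\delta/3$. Since $\varepsilon=\delta/4$, Lemma 1 completes the proof. ∎

### B.4 Proof of Theorem 2(II)

Let $\bar a=\min\{1,a\}$, $T=\lceil4/(\beta\bar a)\rceil$ and $\delta=1/(\beta T)\in[\bar a/8,\bar a/4]$. Let $p=2/C$, and take a rational $\lambda\in[1+\delta/4,1+\delta/2]$. There are $2N$ equally likely prompts, each with its own independent arrangement of types.

**Rewards.** The base label $s\in\{1,\dots,T\}$ has law $Q(s)\propto\lambda^s$. Marks lie in $\{0,1,\dagger\}$. With $\bar r=1-s/T$, set $r_j=\bar r+\xi_j/T$ if $\xi_j\in\{0,1\}$, and $r_j=0$ if $\xi_j=\dagger$.

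For $j\ne i$, the mark is $\mathrm{Ber}(p)$. Given $s$, the mark $\xi_i$ follows an equal mixture of two laws. The first is $\mathrm{Ber}(p)$. The second gives $1$ with probability $\theta_s$ and $\dagger$ otherwise, where $\theta_1=p$ and $\theta_s=p+(1-p)/\lambda$ for $s\ge2$.

Put $Q(0)=0$. For $0\le k<T$, the second law gives the reward $1-k/T$ probability

$$Q(k+1)\theta_{k+1}=pQ(k+1)+(1-p)Q(k),$$

exactly as the first does. The probability of reward $0$ then agrees too. All $r_j(x,\cdot)$ are therefore rearrangements of one vector. Moreover, for every $s$,

$$\Pr(\xi_i=\dagger\mid s)\ge\tfrac12(1-p)(1-1/\lambda)\ge\delta/20. \tag{6}$$

Let $Z=\sum_sQ(s)e^{\bar r/\beta}=\sum_sQ(s)e^{(T-s)\delta}$. Since $e^\delta\ge\lambda^2$,

$$Z\ge\frac{\sum_s\lambda^{2T-s}}{\sum_s\lambda^s}=\lambda^{T-1}\ge e^{1/(10\beta)}.$$

The normalizer $\mathbb E_{\pi_{\rm ref}}e^{r_i/\beta}$ is at least $Z$, because $r_i$ has the same law as $r_j\ge\bar r$. So the optimal regularized value at each prompt is at least $\Phi:=\beta\log Z\ge1/10$. Also $\kappa':=\pi_i(\xi_i=\dagger)\le e^{-1/(10\beta)}$.

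**Data.** Let $\mu'$ draw $s$ with probability $Q(s)e^{\bar r/\beta}/Z$ and all marks from $\mathrm{Ber}(p)$. Put $\mu=(1-\kappa')\mu'+\kappa'\pi_i(\cdot\mid\xi_i=\dagger)$. The ratio $\pi_i/\mu$ equals $1$ where $\xi_i=\dagger$, and is at most $e^\delta/((1-\kappa')p)\le C$ elsewhere. Assumption 1 holds.

Replacing $\mu$ by $\mu'$ costs at most $2N\kappa'\le1/10$ in total variation. Under $\mu'$, the law of the types does not depend on $i$. By (2), the divergence from the experiment labeled by $\bar r$ is at most $Np/(4T^2)=d\delta^2/(2a^2)\le d/8$. By Lemmas 1 and 2, the selected set omits $i$ with probability at least $1/2$.

**Regret.** Suppose that it does. Condition on $i$, the data, the method's randomness, all base labels, and all marks other than the $i$-th. This fixes $\hat\pi$. At a prompt absent from the data, each response still satisfies (6), so its conditional expected reward is at most $(1-\delta/20)\bar r+1/T$. By nonnegativity of KL and the Gibbs variational principle, the expected regularized value of $\hat\pi$ at that prompt is at most

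$$(1-\delta/20)\big(\mathbb E_{\hat\pi}\bar r-\beta\,\mathrm{KL}(\hat\pi\|\pi_{\rm ref})\big)+1/T\le(1-\delta/20)\Phi+\beta\delta.$$

The expected regret there is at least $\delta(1/200-\beta)\ge\delta/400$. At least half of the prompts are absent from the data, and regret is nonnegative at the others. Hence $\mathbb E\,\mathrm{Reg}(\hat\pi)\ge\delta/1600$. ∎

## Appendix C. Finite-Sample Analysis

### C.1 Proof of Proposition 1

**Lemma 3.** Every $\pi\in\Pi$ satisfies $\mathrm{Reg}(\pi)\le3\,\mathrm{KL}(\pi^\star\|\pi)$.

*Proof.* With $g=g_\pi$, we have $\mathrm{KL}(\pi\|\pi^\star)=\mathbb E_{\pi^\star}[ge^g-e^g+1]$ and $\mathrm{KL}(\pi^\star\|\pi)=\mathbb E_{\pi^\star}[e^g-1-g]$. Both integrands and their first derivatives vanish at $g=0$. Their second derivatives are $(1+g)e^g$ and $e^g$. Since $g\le2/\beta$, Taylor's formula bounds the first integrand by $1+2/\beta$ times the second. Multiply by $\beta\le1$. ∎

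Let $f_\pi=r_\pi-r_{\pi^\star}=\beta g_\pi$. Put $\bar f_\pi(x)=\mathbb E_\mu[f_\pi\mid x]$ and $v_\pi=\mathbb E_\mu(f_\pi-\bar f_\pi)^2$.

**The first filter.** This is the standard likelihood argument. All logits lie in $[-2,2]$, where $\sigma'\ge1/10$. The mean squared difference between the logits of $\pi$ and $\pi^\star$ is $2v_\pi$. Using $\sum\sqrt{PQ}\le1-\frac12\mathrm{TV}(P,Q)^2$ for each label,

$$\mathbb E\exp\Big(-\frac N2\big(L(\pi)-L(\pi^\star)\big)\Big)\le e^{-Nv_\pi/100}.$$

By Markov's inequality and a union bound, with probability $1-1/K$ every $\pi$ satisfies $L(\pi)-L(\pi^\star)\ge v_\pi/50-4d/N$. Thus $\pi^\star\in\mathcal V_0$, and $v_\pi\le400d/N$ on $\mathcal V_0$.

**Normalization controls the positive part.** At each prompt, $\mathbb E_{\pi^\star}[f_\pi\mid x]\le0$, since it is $-\beta$ times a KL divergence. So $\bar f_\pi\le\mathbb E_{\pi^\star}[\bar f_\pi-f_\pi\mid x]$. Jensen's inequality and coverage give $\mathbb E(\bar f_\pi)_+^2\le Cv_\pi$. For $\pi\in\mathcal V_0$, it follows that

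$$\mathbb E_\mu(f_\pi)_+^2\le2Cv_\pi+2v_\pi\lesssim Cd/N. \tag{7}$$

**The second filter controls the negative part.** The functions $(f_\pi)_+^2$ and $(-f_\pi)_+^2$ take values in $[0,4]$. By Bernstein's inequality, with probability $1-O(1/K)$, the empirical and population means of each are within a factor of two of one another, up to an additive $O(d/N)$. By (7), $\pi^\star\in\mathcal V$ when $c_1$ is large enough.

For $\pi\in\mathcal V$, taking $\pi'=\pi^\star$ in the definition of $\mathcal V$ gives $\mathbb E_\mu(-f_\pi)_+^2\lesssim Cd/N$. With (7), we get $\mathbb E\bar f_\pi^2\le\mathbb E_\mu f_\pi^2\lesssim Cd/N$. Therefore

$$\mathbb E_{\pi^\star}f_\pi^2\le2\,\mathbb E\bar f_\pi^2+2Cv_\pi\lesssim Cd/N.$$

Dividing by $\beta^2$ gives $\mathbb E_{\pi^\star}g_\pi^2\le A^2$, where $A$ is an absolute constant times $a$. Finally, $\mathrm{KL}(\pi^\star\|\pi)=-\mathbb E_{\pi^\star}g_\pi\le A$, and Lemma 3 gives $\mathrm{Reg}(\pi)\le3A$. ∎

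We work on this event from now on.

### C.2 Proof of Theorem 3

If $m<k$, then $u\asymp1$ and Proposition 1 suffices. Otherwise, condition on the dataset. For $\pi\in\mathcal V$,

$$\mathbb E_{\tilde\pi}X_{\pi,\pi^\star}=\mathbb E_{\pi^\star}\big[-g_\pi\min\{e^{g_{\tilde\pi}},e^{g_\pi},1\}\big].$$

The minimum is within $|g_{\tilde\pi}|+|g_\pi|$ of one. By Cauchy–Schwarz, this mean is within $2A^2$ of $\mathrm{KL}(\pi^\star\|\pi)$. Since $\min\{\tilde\pi,\pi,\pi^\star\}^2/\tilde\pi\le\pi^\star$, we also have $\mathbb E_{\tilde\pi}X_{\pi,\pi^\star}^2\le A^2$.

By Chebyshev's inequality, a block average is within $2A/\sqrt{\lfloor m/k\rfloor}$ of its mean with probability at least $3/4$. By Hoeffding's inequality, so is the median, except with probability $e^{-k/8}\le K^{-2}$. Hence, with probability $1-1/K$, all $\pi\in\mathcal V$ satisfy

$$|T(\pi,\pi^\star)-\mathrm{KL}(\pi^\star\|\pi)|\le\eta,\qquad\text{where }\eta\lesssim a^2+au.$$

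The statistic $T$ is antisymmetric, because $X$ is and $k$ is odd. So $\max_{\pi'\in\mathcal V}T(\pi^\star,\pi')\le\eta$. The choice of $\hat\pi$ gives $T(\hat\pi,\pi^\star)\le\eta$, and therefore $\mathrm{KL}(\pi^\star\|\hat\pi)\le2\eta$. Lemma 3 concludes the proof. ∎

### C.3 Proof of Theorem 4

**Lemma 4 (The mixture covers $\pi^\star$).** With probability $1-1/K$,

$$B:=\mathbb E_{\pi^\star}\frac{\gamma\pi^\star}{\bar\pi+\gamma\pi^\star}\le C\Big(\gamma+\frac{2d}N\Big).$$

*Proof.* The update preserves the total weight, so $\omega_{N+1}(\pi^\star)\le1$. Let $Y_n=\log(1+\gamma\pi^\star/\bar\pi_n)$, evaluated at $(x_n,y_n^0)$. Unrolling the update gives $\sum_nY_n\le d+N\gamma$.

Let $b_n=\mathbb E_\mu\frac{\gamma\pi^\star}{\bar\pi_n+\gamma\pi^\star}$. Given the earlier samples, $\mathbb Ee^{-Y_n}=1-b_n\le e^{-b_n}$. Thus $\mathbb E\exp\sum_n(b_n-Y_n)\le1$. With probability $1-1/K$, it follows that $\sum_nb_n\le2d+N\gamma$. The integrand of $b_n$ is convex in $\bar\pi_n$, so Jensen's inequality and $\pi^\star\le C\mu$ give the claim. ∎

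Let $M(\pi,\pi')=\mathbb E_\pi\varphi(\log\frac\pi{\pi'})$, so that $\mathbb E_\pi F_{\pi,\pi'}=1-\frac\beta2M(\pi,\pi')$. Splitting $\sum(\pi-\pi^\star)g_\pi$ according to the sign of $g_\pi$ gives

$$\mathrm{KL}(\pi\|\pi^\star)+\mathrm{KL}(\pi^\star\|\pi)=M(\pi,\pi^\star)+M(\pi^\star,\pi). \tag{8}$$

Since $\varphi(t)\le\min\{|t|,t^2\}$, every $\pi'\in\mathcal V$ satisfies $M(\pi^\star,\pi')\le\min\{A,A^2\}$.

Put $w=\pi/\bar\pi$ and $F=F_{\pi,\pi'}\in[0,1]$. Then

$$\mathbb E_{\bar\pi}(1+\gamma wF)=1+\gamma\,\mathbb E_\pi F,$$

$$\mathbb E_{\bar\pi}\frac1{1+\gamma wF}=1-\gamma\,\mathbb E_\pi\frac F{1+\gamma wF}\le1-\gamma\,\mathbb E_\pi\Big[F-\frac{\gamma w}{1+\gamma w}\Big].$$

Apply Markov's inequality to the products of these quantities over the $m$ generations, and take a union bound. With probability $1-2/K$, all $\pi,\pi'\in\Pi$ satisfy

$$\hat V(\pi,\pi^\star)\le1-\frac\beta2M(\pi,\pi^\star)+\frac{2d}{\gamma m},$$

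$$\hat V(\pi^\star,\pi')\ge1-\frac\beta2M(\pi^\star,\pi')-B-\frac{2d}{\gamma m}.$$

Because $\pi^\star\in\mathcal V$, the selection rule gives $\hat V(\hat\pi,\pi^\star)\ge\min_{\pi'\in\mathcal V}\hat V(\pi^\star,\pi')$. Therefore

$$\beta M(\hat\pi,\pi^\star)\le\beta\min\{A,A^2\}+2B+\frac{8d}{\gamma m}.$$

Combining this with (8), Lemma 4 and $\gamma=\sqrt{d/(Cm)}$,

$$\mathrm{Reg}(\hat\pi)\lesssim\beta\min\{a,a^2\}+\sqrt{Cd/m}+Cd/N.$$

The last term equals $\beta^2a^2$, which is at most the first when $\beta a\le1$. When $\beta a>1$, the first term exceeds one, and the claim follows because regret never exceeds $2$. ∎

### C.4 Proof of the Upper Bound in Theorem 5

Run whichever algorithm of Theorems 3 and 4 has the smaller bound. On the good event the regret is $\lesssim\Psi$. Regret never exceeds $2$, so the failure event adds $O(1/K)$ to the expectation. Under (1), we have $1/K\le1/N\le\Psi$. For $m=0$, we have $u=1$ and $\Psi\asymp\min\{1,a\}$, which matches Theorem 1. ∎
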